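\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\In}{\mathcal{I}}

\begin{document}

\title{A tight memory bound on navigability in synaptic crowding and other finite-state wiring rules}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A neuron that meets candidates nearest-first, and grows more reluctant with each synapse, produces connection lengths resembling those of Kleinberg's navigable small world. Here we determine how navigable such a mechanism can make a network. We place $N$ neurons on a $D$-dimensional torus with lattice edges. Each screens its candidates independently with the same arbitrary $K$-state probabilistic automaton, at mean in-degree at most $k$. For $1\le k\le K\le c\log N$, every decentralized search that follows synapses in one fixed direction needs at least of order $(K^2/k)N^{1/((D+1)K)}$ steps to cross the torus. Exponential crowding with random pruning attains this bound, with all constants depending only on $D$. Bounded memory and degree therefore force polynomial search time, as does unpruned crowding of bounded mean degree. For the original acceptance probability $\e^{-\alpha r}$, with $\alpha$ large and $\log N\ge\alpha^2$, the optimal search time is of order $\alpha^{-1}\e^{\alpha/(D+1)}\log N$. Growing order $\log N$ synapses and pruning them at random recovers Kleinberg's $\log^2N$ at unit mean degree.
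\end{abstract}

\maketitle

\section{Introduction}

A small-world network is navigable when its short paths can be found from local information. Kleinberg showed that a lattice acquires this property if links of length $d$ are added with probability proportional to $d^{-D}$ \cite{Kleinberg2000}. Greedy routing then takes $O(\log^2N)$ steps, and on a ring with $k\le\log N$ links per node it takes $O(\log^2N/k)$ \cite{Aspnes2002,Manku2003}. He later asked which growth processes make networks searchable \cite{Kleinberg2006}. Here we determine, up to constant factors, how searchable a network can become when each node screens its candidates nearest-first with a given amount of memory.

The question comes from Fukushima's model of synaptic crowding \cite{Fukushima2026}. A neuron holding $r$ synapses accepts its next candidate with probability $\e^{-\alpha r}$. It never measures a distance, yet nearest-first encounters spread its synapses over all length scales. Reference~\cite{Fukushima2026} presents this as an emergent Kleinberg kernel. It does not analyze search, and it claims no optimality for the exponential form. One might hope that a better acceptance function, or a richer internal mechanism, would make sparse networks navigable. We show that no mechanism with boundedly many states can do so at bounded degree.

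Other explanations of navigability rely on feedback from routing \cite{Clauset2003,Sandberg2006} or on random walks with age-dependent forgetting \cite{Chaintreau2008}. The known lower bounds are of two kinds. Polynomial bounds hold for prescribed kernels, such as $\Omega(N^{1/3})$ for uniform links in two dimensions \cite{Kleinberg2000}, which corresponds to our case $K=1$. For arbitrary isotropic kernels of bounded degree, greedy routing needs $\Omega(\log^2N)$ steps \cite{Dietzfelbinger2014}. Our bound interpolates between these two orders and applies to all decentralized strategies.

The closest trade-off we know concerns random walks with $K$ step lengths on an $n$-cycle, whose optimal cover time is $n^{1+1/(2K-1)}$ up to logarithms \cite{Boczkowski2018,Guinard2020}. That work exploits gaps between consecutive lengths and uses geometrically spaced lengths for the upper bound. Both ideas reappear here. Geometric spacing also underlies the approximation of power laws by exponentials \cite{Bochud2006}, and memory lower bounds have been proved for collective foraging \cite{Feinerman2012}. An automaton, however, comes with no list of lengths, and its transition matrix may be periodic, irreversible or nondiagonalizable. Our main technical step extracts at most $K$ length scales from it, with a loss small enough to keep the final bound tight.

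\paragraph{Testable predictions.}
The results imply three effects for large simulated networks with lattice edges and directed search.
\begin{enumerate}
\item \textbf{Exponents set by memory:} at fixed $K$ and bounded mean degree, the best search time grows as $N^{1/((D+1)K)}$. In two dimensions the exponents are $1/3,1/6,1/9,\dots$.
\item \textbf{An exponential cost of strong crowding:} for the rule $\e^{-\alpha r}$ with large $\alpha$, the search time divided by $\log N$ is of order $\e^{\alpha/(D+1)}/\alpha$. Kleinberg's scaling at the same degree would give order $\alpha$.
\item \textbf{A benefit of overproduction:} at equal bounded final degree, growth followed by random pruning can give search time $O(\log^2N)$, whereas crowding alone gives a power of $N$.
\end{enumerate}

\paragraph{Contributions.}
(i) We bound the acceptance profile of any $K$-state rule by a constant plus $K-1$ exponentials (Proposition~\ref{prop:env}).
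(ii) We deduce a lower bound on directed search for finite-state rules and for nonincreasing acceptance functions (Proposition~\ref{prop:lower}).
(iii) We match it for $1\le k\le K\le c\log N$ by pruned exponential crowding (Proposition~\ref{prop:upper}).
(iv) We find the search time of the original model under strong crowding (Proposition~\ref{prop:orig}).

\section{Model}

\subsection{Nearest-first wiring rules}

Neurons occupy the torus $(\mathbb Z/L\mathbb Z)^D$, with $N=L^D$ and Euclidean torus distance $|x-y|$. Throughout, $c$, $C$ and the constants implicit in $\asymp$ are positive and depend only on $D$.

Each neuron $y$ scans the other neurons by increasing distance, breaking ties uniformly at random. A candidate at distance $d$ thus has rank between $cd^D$ and $Cd^D$. The accepted candidates form a set $\In_y$, and each $x\in\In_y$ gives a synapse $x\to y$. Different neurons act independently. We write $p_m$ for the probability that the candidate of rank $m$ belongs to $\In_y$, so the mean in-degree is $\langle k\rangle=\sum_{m<N}p_m$.

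A \emph{$K$-state rule} consists of an initial distribution $\pi$ on $K$ states and two nonnegative matrices $P^+,P^-$ whose sum $P$ is stochastic. In state $i$, the neuron accepts the candidate and moves to state $j$ with probability $P^+_{ij}$. It rejects and moves to $j$ with probability $P^-_{ij}$. Hence
\begin{equation}
p_m=\pi P^{m-1}P^+\mathbf 1 .
\label{eq:profile}
\end{equation}
All entries may depend on $N$. The states can encode counters, cell types, refractory periods or biochemical cycles.

A \emph{crowding rule} is a sequence $1\ge a_0\ge a_1\ge\dots\ge0$. A neuron that has grown $r$ synapses grows one from the next candidate with probability $a_r$. Under \emph{pruning with retention $q$}, each grown synapse is then kept in $\In_y$ independently with probability $q$. If $a_r$ is constant for $r\ge K-1$, the pruned rule is a $K$-state rule. The model of Ref.~\cite{Fukushima2026} has $a_r=\e^{-\alpha r}$ and $q=1$.

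\subsection{Decentralized search}

As in Ref.~\cite{Kleinberg2000}, lattice neighbors are also joined in both directions. These edges are not counted in $\langle k\rangle$. A searcher knows the geometry and the rule, and must get from $x_0$ to a destination $z$, where $x_0,z$ are fixed and $|x_0-z|\ge L/4$.

Initially only $x_0$ is \emph{reached}. Each step \emph{probes} a reached node $x$ that has not been probed before. This reveals and reaches the lattice neighbors of $x$, together with $\{y:x\in\In_y\}$ in \emph{forward} search or $\In_x$ in \emph{backward} search. The direction is fixed in advance, and every result below holds for both choices. A strategy may use randomness and its entire history, and it backtracks for free. \emph{Greedy} search always probes a reached node closest to $z$.

Let $T$ be the number of probes needed to reach $z$. The \emph{search time} $\mathcal T$ is the least $t$ for which some strategy has $\Prob(T\le t)\ge1/2$. Probabilities include the randomness of the network.

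\section{Length scales of a finite-state rule}

\subsection{Gaps in the crowding profile}

Reference~\cite{Fukushima2026} derives its kernel from the relation $p_m\sim1/(\alpha m)$. This relation is correct as a logarithmic average, but it cannot be used pointwise: the monotone density theorem invoked there does not give it when the partial sums are slowly varying. The synapse count is in fact Morris's approximate counter \cite{Morris1978}, whose log-periodic fluctuations were found by Flajolet \cite{Flajolet1985}.

For strong crowding the fluctuations become deep gaps. The first $n$ synapses contribute a nonincreasing sequence to $(p_m)$. Its first moment is the sum of their mean ranks, which is at most $3\e^{\alpha(n-1)}$ for $\alpha\ge1$. Therefore
\[
p_m\le6\e^{\alpha(n-1)}m^{-2}+\e^{-\alpha n}.
\]
Taking $m=\lceil\e^{\alpha(n-1/2)}\rceil$ gives $\liminf_m mp_m\le7\e^{-\alpha/2}$, far below $1/\alpha$ when $\alpha$ is large.

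\subsection{An envelope for arbitrary rules}

Hidden states can fill such gaps only at the rate of one length scale per state.

\begin{proposition}[Envelope of the acceptance profile]
\label{prop:env}
Consider a $K$-state rule with $\langle k\rangle\le k$ and $N\ge2K$. There are $J\le K-1$, scales $M_i\ge1$, weights $k_i\ge0$ and positive integers $n_i$, with $\sum_ik_i\le4k$ and $\sum_in_i\le K$, such that
\begin{equation}
p_m\le2^{19K}\frac kN+\sum_{i=1}^J2^{15n_i}\frac{k_i}{M_i}\,\e^{-m/M_i}
\qquad(1\le m<N).
\label{eq:env}
\end{equation}
\end{proposition}

Appendix~\ref{app:env} gives the proof. The factors $2^{15n_i}$ have product at most $2^{15K}$. They will enter the search time through a $K$th root, and so cost only a constant.

\section{Navigability at fixed memory and degree}

Define
\begin{equation}
\tau=N^{1/((D+1)K)},\qquad T^*=\frac{K^2}{k}\,\tau .
\label{eq:Tstar}
\end{equation}
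Let $\tau_0$ be a sufficiently large constant depending only on $D$. The condition $\tau\ge\tau_0$ is then of the form $K\le c\log N$.

\subsection{A lower bound for every rule and strategy}

\begin{proposition}[Memory limits navigability]
\label{prop:lower}
Let $\tau\ge\tau_0$ and $1\le k\le K\tau/\tau_0$. Suppose the network is generated by either
\begin{enumerate}
\item[(a)] a $K$-state rule with $\langle k\rangle\le k$, or
\item[(b)] a crowding rule that grows at most $K-\tfrac12$ synapses on average, with retention $q=k/K\le1$.
\end{enumerate}
Then every strategy satisfies $\Prob(T\le t)\le Ct/T^*$ for all $t>0$. In particular $\mathcal T\ge cT^*$.
\end{proposition}

The proof is in Appendix~\ref{app:lower}. For orientation, suppose a neuron has about $q=k/K$ synapses at each of $K$ length scales, and the remaining distance $d$ lies between consecutive scales $\ell<\ell'$. Covering it with the shorter synapses costs about $d/(q\ell)$ probes. Waiting for a longer one to land near $z$ costs about $(\ell'/d)^D/q$. At the worst $d$ both costs equal $(\ell'/\ell)^{D/(D+1)}/q$, and $K$ equal gaps add up to $K\tau/q=T^*$.

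\subsection{Pruned exponential crowding attains the bound}

\begin{proposition}[Optimality of exponential crowding]
\label{prop:upper}
Let $\tau\ge\tau_0$ and $1\le k\le K$. The rule
\begin{equation}
a_r=\tfrac12\,\e^{-\alpha\min(r+1,K)},\qquad \alpha=\frac{\log N}{K},\qquad q=\frac kK,
\label{eq:opt}
\end{equation}
belongs to both classes (a) and (b). Greedy search on its networks satisfies $\Prob(T>t)\le CT^*/t$ for all $t>0$. Consequently, over either class,
\begin{equation}
\min\mathcal T\asymp\frac{K^2}{k}\,N^{1/((D+1)K)} .
\label{eq:main}
\end{equation}
\end{proposition}

The same arguments apply to the unmodified model.

\begin{proposition}[Search time of the original model]
\label{prop:orig}
Let $a_r=\e^{-\alpha r}$ and $q=1$. If $\alpha\ge\alpha_0(D)$ and $\log N\ge\alpha^2$, then
\[
\mathcal T\asymp\alpha^{-1}\e^{\alpha/(D+1)}\log N,
\]
and greedy search achieves this order.
\end{proposition}

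Both statements are proved in Appendix~\ref{app:upper}.

\subsection{The cost of polylogarithmic search}

If $K\sim\gamma\log N/\log\log N$, the right side of Eq.~\eqref{eq:main} is $k^{-1}(\log N)^{2+1/((D+1)\gamma)+o(1)}$. Taking $k=K$ in class (b) shows that, for fixed $b>1$, the least mean degree at which an unpruned crowding rule achieves $\mathcal T\le\log^bN$ is
\begin{equation}
\langle k\rangle_{\min}\sim\frac{\log N}{(D+1)(b-1)\log\log N}.
\label{eq:kmin}
\end{equation}
Taking $k=1$ in class (a) shows that, for fixed $b>2$, the least number of states achieving $\mathcal T\le\log^bN$ with $\langle k\rangle\le1$ is
\begin{equation}
K_{\min}\sim\frac{\log N}{(D+1)(b-2)\log\log N}.
\label{eq:Kmin}
\end{equation}
Finally, $K=\lfloor c\log N\rfloor$ gives $\min\mathcal T\asymp\log^2N/k$ for $1\le k\le K$, which is Kleinberg's scaling.

\section{Discussion}

\subsection{Summary: an extremal property of exponential crowding}

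For $1\le k\le K\le c\log N$, no $K$-state rule of mean degree at most $k$ improves on pruned exponential crowding by more than a constant factor. The exponential form chosen in Ref.~\cite{Fukushima2026} thus solves an optimization problem. Its logarithmic degree is also close to necessary: by Eq.~\eqref{eq:kmin}, an unpruned crowding rule with polylogarithmic search time can save only a factor of order $\log\log N$.

\subsection{Implications for biological networks}

Developing cortex overproduces synapses and later eliminates many of them \cite{Huttenlocher1979}, and activity-dependent pruning can improve routing in model networks \cite{Navlakha2015}. In the present setting even blind pruning helps. A discarded synapse still advances the crowding counter, so different neurons keep synapses at different length scales. The population then covers all scales although each neuron has few connections.

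\subsection{Limitations and future directions}

Our constants are not optimized, and the results make no quantitative claim at the sizes simulated in Ref.~\cite{Fukushima2026}. We assume that neurons wire independently and receive no information about distance beyond the order of encounters.

The restriction to directed search is necessary for class (a). A two-state rule can make each neuron accept everyone with probability $1/N$ and no one otherwise. A hub then exists with probability at least $1-1/\e$, and two probes suffice if synapses can be followed both ways. Undirected search under crowding rules, and the optimal trade-off for $K>c\log N$ or for growing $k>K$, are not settled here.

\appendix

\section{Envelope of a finite-state acceptance profile}
\label{app:env}

\subsection{Localization of linearly recurrent sequences}

Let $Z=\{\zeta_1,\dots,\zeta_n\}$ be a multiset in the open unit disk, and put $\sigma_j=1/(1-|\zeta_j|)$. Let $E_Z$ be the space of complex sequences $(g_m)_{m\ge1}$ annihilated by $\prod_j(S-\zeta_j)$, where $(Sg)_m=g_{m+1}$. It is invariant under $S$ and contained in $\ell^1$. The \emph{window} of $Z$ is the interval $[m_-,m_+)$ with
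\[
m_-=\Bigl(16\sum_j\sigma_j^{-1}\Bigr)^{-1},\qquad m_+=128\Bigl(\sum_j\sqrt{\sigma_j}\Bigr)^2 .
\]
It contains every $\sigma_j$.

\begin{lemma}
\label{lem:loc}
Every $g\in E_Z$ has at least three quarters of its $\ell^1$ norm in the window. Moreover $|g_m|\le\|g\|_1\,m_-^{-1}\e^{-m/M}$ for all $m$, where $M=\lceil m_+\rceil$.
\end{lemma}

\begin{proof}
By the recurrence,
\[
f(\xi):=\sum_{m\ge1}g_m\xi^m=\frac{\xi F(\xi)}{\prod_j(1-\zeta_j\xi)},\qquad\deg F<n .
\]
The Blaschke product $B(\xi)=\prod_j(\xi-\bar\zeta_j)/(1-\zeta_j\xi)$ has modulus one on the unit circle. We use the normalized $L^2$ inner product on that circle.

The function $f/(\xi B)=F/\prod_j(\xi-\bar\zeta_j)$ is analytic for $|\xi|\ge1$ and vanishes at infinity. Hence $f/\xi$ is orthogonal to $B$, and $g_1=\langle f/\xi,\,1-\overline{B(0)}B\rangle$. Cauchy--Schwarz gives
\[
|g_1|^2\le\|g\|_2^2\Bigl(1-\prod_j|\zeta_j|^2\Bigr)\le2\|g\|_2^2\sum_j\sigma_j^{-1}.
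\]
Applying this to all shifts of $g$ and using $\|g\|_2^2\le\|g\|_\infty\|g\|_1$, we obtain
\begin{equation}
\|g\|_\infty\le\|g\|_1/(8m_-).
\label{eq:sup}
\end{equation}
So the indices $m<m_-$ carry at most $1/8$ of the norm.

For the tail we use the rational Bernstein inequality $|f'|\le\|g\|_1|B'|$ on the circle \cite{Li1995,Borwein1996}, whose proof we recall. If $|\eta|>\|g\|_1\ge\max|f|$, Rouch\'e's theorem places all $n$ zeros $\omega_j$ of the numerator of $f-\eta B$ in the open disk. For $|\xi|=1$,
\[
\mathrm{Re}\,\frac{\xi(f-\eta B)'}{f-\eta B}
=\sum_j\mathrm{Re}\,\frac{\xi}{\xi-\omega_j}+\sum_j\mathrm{Re}\,\frac{\zeta_j\xi}{1-\zeta_j\xi}>\frac n2-\frac n2=0 .
\]
Thus $f'\ne\eta B'$ for all such $\eta$. Since $|B'|=\sum_j(1-|\zeta_j|^2)/|1-\zeta_j\xi|^2>0$, the inequality follows.

The $j$th term of $|B'|$ is a Poisson kernel, with squared $L^2$ norm $(1+|\zeta_j|^2)/(1-|\zeta_j|^2)\le\sigma_j$. By Parseval's identity, $\sum_mm^2|g_m|^2\le\|g\|_1^2\,m_+/128$. As $\sum_{m\ge m_+}m^{-2}\le2/m_+$, Cauchy--Schwarz yields $\sum_{m\ge m_+}|g_m|\le\|g\|_1/8$. This proves the first claim.

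It also shows that $S^M$ has $\ell^1$ operator norm at most $1/8$ on $E_Z$. For $jM<m\le(j+1)M$, Eq.~\eqref{eq:sup} applied to $S^{jM}g$ gives $|g_m|\le8^{-(j+1)}\|g\|_1/m_-$. This proves the second claim.
\end{proof}

\subsection{Separation into groups of roots}

\begin{lemma}
\label{lem:groups}
The multiset $Z$ can be partitioned into groups $Z_i$, of sizes $n_i$, with the following property. For each $g\in E_Z$ there are $k_i\ge0$ with $\sum_ik_i\le2\|g\|_1$ and
\[
|g_m|\le\frac14\sum_i2^{14n_i}\frac{k_i}{M_i}\e^{-m/M_i},\qquad M_i=\lceil m_+(Z_i)\rceil .
\]
\end{lemma}

\begin{proof}
Start from singletons, and merge two groups whenever their windows intersect. The new $m_-$ is at least half the smaller old value, and the new $m_+$ is at most four times the larger old value. Because the old windows intersect, the new value of $8m_+/m_-$ is at most the product of the two old values. For a singleton this quantity is $2^{14}$. The process therefore ends with disjoint windows satisfying $8m_+/m_-\le2^{14n_i}$.

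Equal roots end in the same group, so $E_Z=\bigoplus_iE_{Z_i}$. Write $g=\sum_ig^{(i)}$ and $k_i=\|g^{(i)}\|_1$. By Lemma~\ref{lem:loc}, $g^{(i)}$ has norm at least $3k_i/4$ in its own window and at most $k_i/4$ in all other windows together. Summing $|g_m|$ over the windows gives $\|g\|_1\ge\frac12\sum_ik_i$. The pointwise bound follows from Lemma~\ref{lem:loc} and $M_i\le2m_+(Z_i)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:env}}

The degree constraint concerns only $m<N$, so we first extrapolate beyond that range, in the manner of Tur\'an's power-sum method \cite{Turan1984}. Define $p_m$ for all $m\ge1$ by Eq.~\eqref{eq:profile}. Put $\mu_m=\sum_{j\le m}p_j$ and $\Lambda=4^K$.

The eigenvalues of $P^h$ lie in the closed unit disk. By the Cayley--Hamilton theorem,
\[
p_m\le\sum_{j=1}^K\binom Kjp_{m-jh}\qquad\text{for integers }1\le h\le(m-1)/K .
\]
When $m\ge2K$ there are at least $m/(2K)$ such $h$. Summing over them gives $p_m\le2K\,2^K\mu_{m-1}/m\le\Lambda\mu_{m-1}/m$. For $m<2K$ we simply use $p_m\le k$. Hence
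\begin{equation}
p_m\le\Lambda k/m\qquad(1\le m<N).
\label{eq:crude}
\end{equation}
For $m\ge N$ we get $\mu_m\le(1+\Lambda/N)\mu_{m-1}$, and so $p_m\le(\Lambda k/N)\e^{\Lambda m/N}$.

Set $\beta=2\Lambda/N$ and $g_m=\e^{-\beta m}p_m$. The last bound gives $\sum_{m\ge N}g_m\le k$, so $\|g\|_1\le2k$. Also $g\in E_Z$, where $Z$ consists of the $K$ eigenvalues of $\e^{-\beta}P$. For $m\le N/\Lambda$ we have $p_m\le\e^2g_m$, and Lemma~\ref{lem:groups} yields
\[
p_m\le\sum_i2^{15n_i}\frac{k_i}{M_i}\e^{-m/M_i},\qquad\sum_ik_i\le4k .
\]
Since $P$ is stochastic, one group contains the root $\e^{-\beta}$. That group has $M_i\ge128/\beta\ge N/\Lambda$, so its term is at most $2^{19K}k/N$. At most $K-1$ groups remain, which proves Eq.~\eqref{eq:env} for $m\le N/\Lambda$. For $N/\Lambda<m<N$, Eq.~\eqref{eq:crude} gives $p_m\le\Lambda^2k/N\le2^{19K}k/N$. \qed

\section{Lower bound on the search time}
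\label{app:lower}

This appendix proves Proposition~\ref{prop:lower}. For a crowding rule, continued along an infinite candidate list, let $U_s$ be the rank of the $s$th grown synapse, with $U_0=0$. Its increments are independent geometric variables, as in Ref.~\cite{Fukushima2026}, and $\E U_s=\sum_{r<s}1/a_r$.

\subsection{A common bound on the distance kernel}

In case (b), Markov's inequality shows that at least $K$ synapses are grown with probability at most $1-1/(2K)$. If $a_{K-1}>0$, it follows that
\[
\frac1{2K}\le\Prob(U_K\ge N)\le\frac{K}{a_{K-1}N}.
\]
So $a_{K-1}\le2K^2/N$ in any event. Stopping growth after $K-1$ synapses gives a $K$-state rule of mean degree at most $qK=k$. Later synapses add at most $qa_{K-1}\le2Kk/N$ to $p_m$. Thus Eq.~\eqref{eq:env} holds in both cases once $2^{19K}$ is replaced by $2^{20K}$.

The probability $w(x,y)=\Prob(x\in\In_y)$ is the average of $p_m$ over the ranks at distance $|x-y|$. It is symmetric and obeys
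\begin{equation}
w(x,y)\le\frac{\kappa_0}N+\sum_{i=1}^J\frac{\kappa_i}{\ell_i^D}\,\e^{-c(|x-y|/\ell_i)^D},
\label{eq:kernel}
\end{equation}
where $\kappa_0=2^{20K}k$, $\kappa_i=2^{15n_i}k_i$ and $\ell_i=M_i^{1/D}\ge1$. For $\rho\ge1$ define
\[
v(\rho)=\frac{\kappa_0\rho^D}N+\sum_{i=1}^J\kappa_i\min\Bigl\{\Bigl(\frac\rho{\ell_i}\Bigr)^D,\ \frac{\ell_i}\rho\Bigr\}.
\]
Let $w_\rho$ be the sum of the terms of Eq.~\eqref{eq:kernel} with $i\ge1$ and $\ell_i<\rho$. Term by term,
\begin{equation}
w\le w_\rho+\frac{v(\rho)}{\rho^D},\qquad
\sum_y|x-y|\,w_\rho(x,y)\le C\rho\,v(\rho),
\label{eq:split}
\end{equation}
and $w_\rho(x,y)\le Cv(\rho)/\rho^D$ whenever $|x-y|\ge\rho/2$.

Put $\phi_\rho(y)=\log^+\bigl(\rho/\max\{|y-z|,1\}\bigr)$, so that $\sum_y\phi_\rho(y)\le C\rho^D$. If $|x-z|\ge\rho$ and $|x-y|\le\rho/2$, then $\phi_\rho(y)\le2|x-y|/\rho$. Combining these estimates gives
\begin{equation}
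\sum_yw(x,y)\,\phi_\rho(y)\le Cv(\rho)\qquad\text{if }|x-z|\ge\rho .
\label{eq:step}
\end{equation}

\subsection{Many scales are slow}

For a large constant $\Gamma=\Gamma(D)$, set $\theta=\tau/\Gamma$ and $\varepsilon=k/(K\theta)$. Taking $\tau_0\ge\Gamma$ ensures $\theta\ge1$, and the hypothesis on $k$ gives $\varepsilon\le\Gamma/\tau_0$. We claim that the compact set
\[
G=\bigl\{u\in[\log(K\theta),\log(L/4)]:v(\e^u)\le2\varepsilon\bigr\}
\]
has Lebesgue measure $|G|\ge K$.

From the interval in this definition, delete every $u$ at which a single term of $v(\e^u)$ exceeds $\varepsilon$. The first term removes length at most $D^{-1}\log(\kappa_0/\varepsilon)\le D^{-1}\log\theta+CK$. Term $i\ge1$ removes at most $(1+1/D)\log^+(\kappa_i/\varepsilon)$, and
\[
\sum_{i=1}^J\log^+\frac{\kappa_i}\varepsilon
\le\sum_{i=1}^J\Bigl(\log\theta+15n_i\log2+\frac{Kk_i}k\Bigr)
\le(K-1)\log\theta+CK .
\]
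Since $\log L=(1+1/D)K\log\tau$, the remaining set $G_0$ satisfies
\[
|G_0|\ge(1+1/D)K(\log\tau-\log\theta)-CK\ge2K
\]
for $\Gamma$ large. On $G_0$, each term of $v(\e^u)$ is at most $\varepsilon$ and consists of exponential pieces with rates $D$ and $-1$. Its integral is therefore at most $(1+1/D)\varepsilon\le2\varepsilon$. There are at most $K$ terms, so $v(\e^u)>2\varepsilon$ on a subset of $G_0$ of measure at most $K$. The claim follows.

\subsection{Information available to the searcher}

By conditioning on its internal randomness, we may take the strategy to be deterministic. Let $Q$ be the set already probed and $x\notin Q$ the next probe.

In backward search the history specifies $\In_{x'}$ for $x'\in Q$, so $\In_x$ has its unconditional law. In forward search the history specifies $\In_y\cap Q$ for every $y$. This is a product event, so the sets $\In_y$ remain independent. For an unreached node $y$,
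\begin{equation}
\Prob(x\in\In_y\mid\text{history})=\Prob(x\in\In_y\mid\In_y\cap Q=\emptyset).
\label{eq:cond}
\end{equation}

\subsection{Progress per probe}

Let $d_t$ be the distance from $z$ to the nearest reached node after $t$ probes. Define $\Psi_t=|G\cap(-\infty,\log d_t]|$. Then $\Psi_0\ge K$, and $\Psi_t=0$ once $z$ is reached. We show that
\begin{equation}
\E[\Psi_t-\Psi_{t+1}\mid\text{history}]\le C\varepsilon\qquad\text{for }t\le K/(8\varepsilon).
\label{eq:drift}
\end{equation}

Assume $\Psi_t>0$, and let $\log\rho$ be the largest point of $G$ not exceeding $\log d_t$. Then $v(\rho)\le2\varepsilon$ and $\rho\ge K\theta\ge\max\{K,1/\varepsilon\}$. All of $Q\cup\{x\}$ lies at distance at least $\rho$ from $z$. The decrease of $\Psi$ is at most the largest value of $\phi_\rho$ on a newly reached node.

Fix a large constant $A=A(D)\ge2$, and take $\tau_0\ge2A\Gamma$ so that $A\varepsilon\le1/2$. Call $y$ \emph{deep} if $|y-z|\le(1-A\varepsilon)\rho$. Nodes that are not deep have $\phi_\rho\le2A\varepsilon$. Deep nodes are unreached and lie at distance at least $A\varepsilon\rho\ge2$ from $Q\cup\{x\}$. In particular, they are not lattice neighbors of $x$. For deep $y$, Eq.~\eqref{eq:split} gives
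\[
\Prob(\In_y\cap Q\ne\emptyset)\le\sum_{x'\in Q}w(x',y)
\le\frac{C\rho\,v(\rho)}{A\varepsilon\rho}+\frac{t\,v(\rho)}{\rho^D}
\le\frac{2C}A+\frac14\le\frac12
\]
when $A$ is large. Here $Q$ is treated as a fixed set.

By Eq.~\eqref{eq:cond}, a forward probe reaches a deep node $y$ with conditional probability at most $2w(x,y)$. A backward probe does so with probability $w(x,y)$. The expected decrease of $\Psi$ is thus at most $2A\varepsilon+2\sum_yw(x,y)\phi_\rho(y)$, and Eq.~\eqref{eq:step} proves Eq.~\eqref{eq:drift}.

Summing over probes gives $K\,\Prob(T\le t)\le C\varepsilon t$ for $t\le K/(8\varepsilon)$. For larger $t$ this is trivial if $C\ge8$. Since $K/\varepsilon=T^*/\Gamma$, Proposition~\ref{prop:lower} follows. \qed

\section{Greedy search under exponential crowding}
\label{app:upper}

\subsection{A bound for geometric acceptance sequences}

In the next lemma $\tau$ is a free parameter.

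\begin{lemma}
\label{lem:greedy}
Let $\tau\ge\tau_0$. Consider a crowding rule with retention $q\in(0,1]$ such that
\[
a_0\ge\tfrac12\tau^{-(D+1)},\qquad a_r=a_0\tau^{-(D+1)r}\ \ (r<K),\qquad a_{K-1}\le1/N .
\]
Then greedy search satisfies $\Prob(T>t)\le CK\tau/(qt)$ for all $t>0$.
\end{lemma}

\begin{proof}
Every greedy probe reduces the distance to $z$ by at least $1/(2\sqrt D)$, through a lattice step along a largest coordinate. Fix $\lambda\ge4\sqrt D$ and put $t_0=\lceil\lambda K\tau/q\rceil$. The \emph{first phase} lasts while the current distance $d$ is at least $t_0$ and fewer than $t_0$ probes have been made. We show that its expected length is at most $CK\tau/q$.

For $1\le s\le K$ let $M_s=1/a_{s-1}$ and $\ell_s=M_s^{1/D}$. The bands $[\ell_s\tau^{-1/D},\ell_s\tau)$ are consecutive. They cover all distances from $2\tau$ to the diameter of the torus. Consider a first-phase probe of a node $x$ whose distance $d$ lies in band $s$, and put $\delta=\min\{d,\ell_s\}$. Then
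\[
M_s/\tau\le\delta^D\le M_s,\qquad\delta\ge d/\tau\ge4\sqrt D .
\]
Take the point at distance $3\delta/4$ from $x$ on a shortest segment to $z$, and let $Y$ be the set of nodes within $\delta/4$ of it. We have $|Y|\ge c\delta^D$. Each $y\in Y$ satisfies $\delta/2\le|x-y|\le\delta$ and $|y-z|\le d-\delta/2$, so it is unreached. We claim that
\begin{equation}
\Prob(\text{the probe reaches }Y\mid\text{history})\ge cq\,(\delta/\ell_s)^D .
\label{eq:success}
\end{equation}

Candidates at distance at least $\delta/2$ have rank at least $m_0=c\delta^D$. Since $\E U_{s-1}\le2M_s\tau^{-(D+1)}$, Markov's inequality gives $\Prob(U_{s-1}\ge m_0)\le C\tau^{-D}\le1/2$. For a rank $m\in[m_0,C\delta^D]$, let $\mathcal E_m$ be the event that $U_{s-1}<m_0$, that $U_s=m$, and that this synapse is kept. As $M_s\ge4$,
\[
\Prob(\mathcal E_m)\ge\frac q{2M_s}\Bigl(1-\frac1{M_s}\Bigr)^{CM_s}\ge\frac{cq}{M_s}.
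\]
This holds for every fixed order of the candidates. In backward search, we apply it to the list of $x$ and sum over the ranks of the nodes in $Y$. The events are disjoint, which gives Eq.~\eqref{eq:success}.

In forward search, we apply it to the list of each $y\in Y$, with $m$ the rank of $x$. Previously probed nodes are farther than $d$ from $z$, so they have rank at least $m_0$ in this list. On $\mathcal E_m$, none of those preceding $x$ is accepted. Each of those following $x$ is accepted with conditional probability at most $a_s$. Moreover $a_s\le1/d$, because $1/a_s=\tau^{D+1}\ell_s^D\ge d$ for $s<K$ and $a_K\le1/N\le1/d$. Since $|Q|\le t_0\le d$,
\[
\Prob(x\in\In_y,\ \In_y\cap Q=\emptyset)\ge\frac{cq}{M_s}\Bigl(1-\frac1d\Bigr)^d\ge\frac{cq}{4M_s}.
\]
The conditional probability in Eq.~\eqref{eq:cond} is at least as large. Independence over $y\in Y$ gives Eq.~\eqref{eq:success}.

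We now count probes in band $s$. While $d\ge\ell_s$, a success has probability at least $cq$ and gains at least $\ell_s/2$. At most $2\tau$ successes occur there, at expected cost $C\tau/q$. While $2^{-i-1}\ell_s\le d<2^{-i}\ell_s$, a success has probability at least $cq2^{-iD}$ and leaves that range. Only integers $i\ge0$ with $2^{iD}\le\tau$ arise, so these ranges also cost $C\tau/q$ in total. Summing over the $K$ bands bounds the expected length of the first phase by $CK\tau/q$.

With probability at least $1-C/\lambda$, the first phase therefore ends before $t_0$ probes, at a distance below $t_0$. At most $2\sqrt D\,t_0$ further probes then reach $z$. Thus $\Prob(T>C\lambda K\tau/q)\le C/\lambda$ for all $\lambda\ge4\sqrt D$, which proves the lemma after adjusting $C$.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:upper} and \ref{prop:orig}}

Rule~\eqref{eq:opt} has $a_r=1/(2N)$ for $r\ge K-1$. It is therefore a $K$-state rule that grows at most $K-1+\frac12$ synapses on average, and after pruning $\langle k\rangle\le k$. It satisfies the hypotheses of Lemma~\ref{lem:greedy} with $\tau$ as in Eq.~\eqref{eq:Tstar}, and $K\tau/q=T^*$. Together with Proposition~\ref{prop:lower}, this proves Proposition~\ref{prop:upper}.

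For $a_r=\e^{-\alpha r}$, take $K=\lceil\alpha^{-1}\log N\rceil+2$, so that $K\asymp\alpha^{-1}\log N$. Lemma~\ref{lem:greedy} with $\tau=\e^{\alpha/(D+1)}$ and $q=1$ gives the upper bound.

For the lower bound, let $R_m$ be the number of synapses after $m$ candidates. Each candidate increases $\E\,\e^{\alpha R_m}$ by $\e^\alpha-1$ \cite{Morris1978,Fukushima2026}, so $\E\,\e^{\alpha R_{N-1}}\le\e^\alpha N$. Jensen's inequality gives $\langle k\rangle\le\alpha^{-1}\log N+1\le K-\frac12$. The condition $\log N\ge\alpha^2$ implies $K^{-1}\log N\ge\alpha-3$. For large $\alpha$, Proposition~\ref{prop:lower}(b) with $k=K$ therefore yields $\mathcal T\ge cK\e^{(\alpha-3)/(D+1)}$. This proves Proposition~\ref{prop:orig}. \qed

\end{document}
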